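# Sharp Worst-Case Convergence Conditions for Vector Simulated Annealing with Vanishing Global Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract**—Falsifying a safety property of a hybrid automaton leads to minimizing a discontinuous function with values in $\mathbb Z\times\mathbb R$, ordered lexicographically. Abbas and Fainekos proved that a vector version of Simulated Annealing (SA) converges in probability when candidates come from a fixed kernel whose density is bounded below. We let this lower bound $\alpha_n$ tend to zero and determine how fast it may do so.

Consider symmetric proposals and deterministic nonincreasing temperatures $\tau_n$. Under regularity conditions on the two sequences and on the volumes of near-optimal sets, vector SA converges for all such proposals if and only if
$$\Lambda:=\limsup_{n\to\infty}\frac{e^{-g/\tau_n}}{\alpha_nZ(1/\tau_n)}=0 .$$
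Here $g$ is the gap between the two best integer levels, and $Z$ is the partition function of the best level. If the minimizers also form a null set, the worst-case asymptotic failure probability at small tolerances is exactly $\Lambda/(1+\Lambda)$. For arbitrary adaptive proposals with the same lower bound, we prove a finite-time guarantee that needs only measurability of the objective and implies the earlier theorem.

## I. INTRODUCTION

When a hybrid model is too complex to verify, one can still search for a trajectory that violates its specification. Robustness-guided falsification [2] assigns a cost to each initial state and minimizes it by stochastic search. For a hybrid automaton this cost is a pair. Its integer component counts the transitions separating the trajectory from the unsafe location, and its real component is a distance to a guard or to the unsafe set. The *vector SA* algorithm of [2] applies the Metropolis rule to the first component in which two costs differ.

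Abbas and Fainekos [1] proved that vector SA converges in probability, extending a theorem of Bélisle [3]. They require the candidate density to be bounded below, so a fixed fraction of all simulations is in effect spent on uniform sampling. They also asked for finite-time guarantees like those known for scalar objectives [4].

For scalar objectives, more is known. Haario and Saksman [5] treat general state spaces, and Ghate and Smith [6] allow adaptive acceptance probabilities. The results closest to ours concern kernels that concentrate over time. Yang [7] proves convergence in probability for such kernels. Gerber and Bornn [8, Thm. 1] prove almost sure convergence, under continuity assumptions, when the lower bounds $\alpha_n$ on the densities satisfy $\sum\alpha_n=\infty$ and the temperatures satisfy $\sum\tau_n\log n<\infty$. These conditions are sufficient ones, and they do not cover the vector rule, which is in general not reversible even for symmetric proposals.

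In this paper, the candidate at step $n$ is uniform with probability $\alpha_n$, and otherwise comes from a local kernel. We obtain two results.

- *Arbitrary local kernels* (Theorem 2). We prove a finite-time bound for every measurable vector objective, which answers the question in [1] and contains its convergence theorem. If $\sum\alpha_n=\infty$ and near-optimal sets have positive measure, the bound gives convergence when $\tau_n=o(\alpha_n)$. Under regularity conditions, this requirement cannot be weakened.
- *Symmetric local kernels* (Theorem 3, the main result). Exponentially less exploration is enough. For each objective and each pair of sequences satisfying the conditions of Section III-B, convergence holds for all symmetric kernels exactly when $e^{-g/\tau_n}=o(\alpha_nZ(1/\tau_n))$. When the minimizers form a null set, we also compute the worst-case failure probability.

The second threshold is specific to the vector rule and disappears for scalar objectives. It limits how *slowly* one may cool, whereas Hajek's classical condition [9] limits how fast.

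*Notation.* For finite measures, $|\nu|$ is the total mass, $\nu|_A$ is the restriction to $A$, and $\nu\wedge\nu'$ is the largest measure below both. We often use the following elementary fact: if $c_n\in[0,1]$ and $\sum c_n=\infty$, then
$$z_{n+1}\le(1-c_n)z_n+c_ny_n\ \ \forall n\quad\Longrightarrow\quad\limsup z_n\le\limsup y_n. \tag{1}$$

## II. PROBLEM FORMULATION

### A. Falsification as lexicographic minimization

The search space $\mathcal D\subset\mathbb R^d$ is a Borel set of finite positive volume, and $\mu$ is the uniform probability measure on it. The objective is a measurable function
$$V=(k,r):\mathcal D\to\mathbb Z\times\mathbb R,$$
whose range is ordered lexicographically. In falsification, $\mathcal D$ is the set of initial states and $V$ is the robustness of [1, Def. 3]. A scalar objective corresponds to constant $k$.

*Definition 1 (Near-optimal sets):* If $V$ has a minimum $V_*=(k_*,r_*)$, put $K=\{k=k_*\}$ and $u=r-r_*$ on $K$. For $s\ge0$, let
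$$D_s=\{x\in K: u(x)\le s\},\qquad m(s)=\mu(D_s).$$
A random sequence $(X_n)$ *converges* if $\Pr[X_n\notin D_\epsilon]\to0$ for every $\epsilon>0$. Equivalently, $V(X_n)\to V_*$ in probability.

### B. Two characteristics of the objective

*Definition 2 (Gap and partition function):* The gap $g$ is the least integer $j\ge1$ with $\mu(k=k_*+j)>0$, and $g=\infty$ if there is none. The partition function is
$$Z(\beta)=\int_Ke^{-\beta u}\,d\mu .$$

Suppose $m(s)>0$ for all $s>0$. We have $m(s)e^{-\beta s}\le Z(\beta)\le\mu(K)$, and $\log Z$ is convex. Therefore
$$\log Z(\beta)=o(\beta)\quad\text{and}\quad(\log Z)'(\beta)\to0\qquad\text{as }\beta\to\infty. \tag{2}$$

## III. SIMULATED ANNEALING

### A. Vector SA with a varying exploration rate

The algorithm is specified by an initial state $X_0=x_0$, deterministic exploration rates $\alpha_n\in(0,1]$, Markov kernels $L_n$, and temperatures $\tau_n=1/\beta_n>0$.

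At step $n$, an independent coin decides how the candidate $Y$ is drawn. With probability $\alpha_n$ it is *global* and has law $\mu$. Otherwise it is *local* and has law $L_n(X_n,\cdot)$. No restriction on the length of a local step is intended. Let
$$\Delta=\begin{cases}k(Y)-k(X_n)&\text{if }k(Y)\ne k(X_n),\\ r(Y)-r(X_n)&\text{otherwise.}\end{cases}$$
Then $X_{n+1}=Y$ with probability $\min\{1,e^{-\Delta/\tau_n}\}$, and $X_{n+1}=X_n$ otherwise. This is the acceptance rule of [1], [2]. A fixed kernel with density bounded below is the special case of constant $\alpha_n$ and $L_n$.

The result that we improve is the following.

**Theorem 1** ([1, Thm. 3]): *Let $\mathcal D$ be compact, and let $V$ be the robustness of a hybrid automaton that admits an accurate simulator. Suppose $V$ has a minimizer $x_*$, every neighborhood of which contains a set of positive measure with the same location sequence as $x_*$. Let candidates come from a fixed kernel $R$ with density bounded away from zero, with $R(\cdot,A)$ continuous for open $A$. If $\tau_n\to0$ in probability, then vector SA converges.*

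### B. Conditions

Each result below states which of these conditions it uses.

- **H1.** $V$ has a minimum, and $m(s)>0$ for all $s>0$.
- **H2.** The kernels $L_n$ are nonrandom and *symmetric*: $L_n(x,dy)=l_n(x,y)\mu(dy)+h_n(x)\delta_x(dy)$ with $l_n(x,y)=l_n(y,x)$.
- **H3.** The temperatures are deterministic and nonincreasing, and $\sum_n\min\{\alpha_n,\ \tau_n/\tau_{n+1}-1\}=\infty$.
- **H4.** For some $a\in(0,1)$, $\alpha_n\ge n^{-a}$ for all large $n$. Moreover, $\alpha_j/\alpha_n\to1$ whenever $n\to\infty$ and $j/n\to1$.
- **H5.** $m(s)>m(0)$ for all $s>0$, and $s\log m(s)\to0$ as $s\downarrow0$.

We comment on them in turn.

H1: The proof of [1, Lemma 1] derives this from the hypotheses of Theorem 1. Positivity of $m$ cannot be dropped, since candidates with densities miss every null set.

H2: This covers Hit-and-Run on a convex body. It also covers ball walks and Gaussian walks with any prescribed step sizes, when candidates outside $\mathcal D$ are discarded.

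H3: This implies $\sum\alpha_n=\infty$ and $\tau_n\to0$. For constant $\alpha_n$ it just says that $\tau_n$ decreases to zero. For $\alpha_n\ge1/n$ it holds for logarithmic, polynomial and geometric cooling.

H4: This is used only for necessity. It holds for constant rates and for $\alpha_n=n^{-a}$ with $0<a<1$.

H5: This is also used only for necessity. Given H1, its first part is automatic if $m(0)=0$. Its second part holds if $m(s)\ge cs^\gamma$ near zero for some $c,\gamma>0$.

## IV. ARBITRARY LOCAL PROPOSALS

In this section, $L_n$ and $\tau_n$ may depend on the whole history $\mathcal F_n$ before step $n$.

**Theorem 2:**

*(a) Let $V$ be measurable, let $v\in\mathbb Z\times\mathbb R$ satisfy $\mu(V\le v)\ge p>0$, and let $\zeta\in(0,1]$. Then*
$$\Pr[V(X_n)>v+(0,\zeta)]\le\prod_{i=0}^{n-1}(1-p\alpha_i)+\sum_{j=0}^{n-1}\mathbb E\min\Big\{1,\frac{\tau_j}{e\zeta}\Big\}\prod_{i=j+1}^{n-1}(1-p\alpha_i). \tag{3}$$

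*(b) If H1 holds, $\sum\alpha_n=\infty$, and $\mathbb E\min\{1,\tau_n\}=o(\alpha_n)$, then vector SA converges.*

*(c) Assume H1 and H4, and let $m$ be strictly increasing on $[0,2\epsilon]$ for some $\epsilon>0$. Let $\tau_n$ be deterministic and decrease to zero, with $\limsup\tau_n/\alpha_n>0$. Then some nonrandom kernels $L_n$ give $\limsup\Pr[X_n\notin D_\epsilon]>0$.*

For constant $\alpha_n$, the temperature condition in (b) says that $\tau_n\to0$ in probability. Thus (b) contains Theorem 1.

*Proof:* (a) Write $v=(k_0,r_0)$. Define $W=0$ on $\{V\le v\}$ and $W=1$ on $\{k>k_0\}$. On the remaining set, define $W=\min\{1,(r-r_0)/\zeta\}$.

With conditional probability at least $p\alpha_n$, the candidate lies in $\{V\le v\}$, and then $W(X_{n+1})=0$. A candidate that increases $W$ has $\Delta>0$, increases it by at most $\min\{1,\Delta/\zeta\}$, and is accepted with probability $e^{-\Delta/\tau_n}$. Since $\Delta e^{-\Delta/\tau}\le\tau/e$,
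$$\mathbb E[W(X_{n+1})\mid\mathcal F_n]\le(1-p\alpha_n)W(X_n)+\min\{1,\tau_n/(e\zeta)\}. \tag{4}$$
Take expectations and iterate. Since $W=1$ on $\{V>v+(0,\zeta)\}$, this gives (3).

(b) Take $v=V_*+(0,\zeta)$ and $p=m(\zeta)$. By (4) and (1), $\Pr[X_n\notin D_{2\zeta}]\to0$.

(c) For some $c>0$, infinitely many $n$ satisfy $\tau_n\ge\delta:=c\alpha_n$. Along these $n$ we have $\delta\to0$, and $T:=\lceil2e^2\epsilon/\delta\rceil=o(n)$ by H4.

In the $T$ steps before time $n$, let the local candidate from $x\in D_\epsilon$ be uniform on $D_{u(x)+2\delta}\setminus D_{u(x)+\delta}$. From $x\notin D_\epsilon$, let it be $x$ itself. By H4, the probability that all $T$ candidates are local is bounded away from zero.

Given this event, each step from $D_\epsilon$ raises $u$ by more than $\delta$ with probability at least $e^{-2}$, and no step lowers $V$. By comparison with a binomial variable, $X_n\notin D_\epsilon$ with conditional probability tending to one. Use this construction on infinitely many disjoint time intervals. ∎

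## V. SYMMETRIC LOCAL PROPOSALS

We now take deterministic temperatures and put
$$q_n=e^{-g\beta_n},\qquad\lambda_n=\alpha_nZ(\beta_n),\qquad\Lambda=\limsup_{n\to\infty}q_n/\lambda_n\in[0,\infty].$$
The number $q_n$ bounds the probability of leaving the best level $K$. The number $\lambda_n$ is the rate at which global candidates restart the chain in equilibrium on $K$. For a fixed initial state, define the worst-case failure probability
$$F(\epsilon)=\sup_{(L_n)\text{ satisfying H2}}\ \limsup_{n\to\infty}\Pr[X_n\notin D_\epsilon].$$
We use the convention $\infty/(1+\infty)=1$.

**Theorem 3:** *Assume H1 and H3, and fix any initial state.*

*(a) $F(\epsilon)\le\Lambda/(1+\Lambda)$ for every $\epsilon>0$.*

*(b) If H4 and H5 also hold, then vector SA converges for every sequence of symmetric kernels if and only if $\Lambda=0$.*

*(c) If H4 and H5 hold, and either $m(0)=0$ or $\Lambda=\infty$, then for all sufficiently small $\epsilon>0$,*
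$$F(\epsilon)=\frac{\Lambda}{1+\Lambda}.$$

A scalar objective has $g=\infty$ and $\Lambda=0$. So traditional SA converges under H1–H3 alone.

The theorem follows from three lemmas, proved in the next three subsections. The first is a finite-time bound.

**Lemma 1:** *Assume H1 and H2, and let $\tau_n$ be deterministic and nonincreasing. For $\epsilon>0$, put*
$$c_n=1-(1-\lambda_n)(1-q_n),\qquad\theta_n=\frac1{m(\epsilon)}\int_{K\setminus D_\epsilon}e^{-\beta_n(u-\epsilon)}\,d\mu .$$
*Then $\Pr[X_n\notin D_\epsilon]\le b_n$, where $b_0=1+\theta_0$ and*
$$b_{n+1}=(1-c_n)b_n+c_n\Big(\frac{q_n}{q_n+\lambda_n}+\theta_n\Big).$$

**Lemma 2:** *Assume H1–H3 and $\sum q_n<\infty$. Then vector SA converges.*

**Lemma 3:** *Assume H1, H3–H5 and $\Lambda>0$. There are $\epsilon_0>0$ and $\kappa\in(0,1]$ such that $F(\epsilon_0)\ge\kappa\Lambda/(1+\kappa\Lambda)$. If $m(0)=0$, this holds with $\kappa=1$.*

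*Proof of Theorem 3:* If $\sum q_n<\infty$, Lemma 2 gives (a). Otherwise $\sum c_n=\infty$, because $c_n\ge q_n$. Dominated convergence gives $\theta_n\to0$, so Lemma 1 and (1) give (a). Parts (b) and (c) follow from (a) and Lemma 3, since $F$ is nonincreasing in $\epsilon$. ∎

### A. Proof of Lemma 1

We track the part of the law of $X_n$ that lies below a multiple of the Gibbs measure. This combines the warm-start idea [10] with splitting [11] and the usual minorization for independent proposals [12].

Let $P_n$ be the transition kernel at step $n$, let $\nu_n$ be the law of $X_n$, and put $\omega_n=\mathbf 1_Ke^{-\beta_nu}\mu$. We need three facts.

First, a candidate $y\in K$ is accepted from any state with probability at least $e^{-\beta_nu(y)}$. Hence
$$P_n(x,\cdot)\ge\alpha_n\omega_n\qquad(x\in\mathcal D). \tag{5}$$

Second, a candidate drawn from $x\in K$ lies outside $K$ with probability at most $1-\alpha_n\mu(K)\le1-\lambda_n$. Such a candidate almost surely has $\Delta\ge g$. Hence
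$$P_n(x,K^c)\le(1-\lambda_n)q_n\qquad(x\in K). \tag{6}$$

Third, H2 makes the measure $\omega_n(dx)P_n(x,dy)$ symmetric on $K\times K$. Hence
$$(\omega_nP_n)|_K\le\omega_n. \tag{7}$$

Define $\Gamma_n=e^{\beta_n\epsilon}\omega_n/m(\epsilon)$. Then $|\Gamma_n|\ge1$ and $\Gamma_n(D_\epsilon^c)=\theta_n$. The density of $\Gamma_n$ is nondecreasing in $n$ on $D_\epsilon$ and nonincreasing elsewhere, so
$$|(\Gamma_n-\Gamma_{n+1})^+|=\theta_n-\theta_{n+1}. \tag{8}$$

By (5), the kernel $Q_n(x,\cdot)=P_n(x,\cdot)|_K-\alpha_n\omega_n$ is nonnegative. Put
$$\chi_n=\nu_n\wedge\Gamma_n,\qquad\chi'=\chi_nQ_n+\alpha_n\omega_n .$$
From $\chi_n\le\nu_n$ we get $\chi'\le\nu_{n+1}$. From $\chi_n\le\Gamma_n$ and (7) we get
$$\chi'\le\Gamma_n-(|\Gamma_n|-1)\alpha_n\omega_n\le\Gamma_n .$$
By (6), $|\chi'|\ge(1-c_n)|\chi_n|+\lambda_n$. Using (8), we conclude that
$$|\chi_{n+1}|\ge|\chi'\wedge\Gamma_{n+1}|\ge(1-c_n)|\chi_n|+\lambda_n-(\theta_n-\theta_{n+1}).$$
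Thus $z_n=1-|\chi_n|+\theta_n$ satisfies
$$z_{n+1}\le(1-c_n)z_n+c_n\theta_n+c_n-\lambda_n .$$
Since $c_n\le q_n+\lambda_n$, we have $c_n-\lambda_n\le c_nq_n/(q_n+\lambda_n)$. Induction gives $z_n\le b_n$. Finally, $\nu_n(D_\epsilon^c)\le|\nu_n-\chi_n|+\Gamma_n(D_\epsilon^c)=z_n$. ∎

### B. Proof of Lemma 2

Here $\sum\lambda_n$ may be finite, so restarts are not enough. We use the free energy, a standard Lyapunov function for annealing [13].

*Step 1: the chain confined to $K$.* For a symmetric kernel $L$, let $M_n[L]$ be the kernel on $K$ that draws a candidate from $L$, rejects it if it lies outside $K$, and otherwise applies the acceptance rule at temperature $\tau_n$. It preserves absolute continuity and leaves $\pi_n=\omega_n/Z(\beta_n)$ invariant. Put
$$\bar P_n=(1-\alpha_n)M_n[L_n]+\alpha_nM_n[\mu].$$
We claim that, for every $N$, every $\epsilon>0$ and every finite measure $\nu\ll\mu$ on $K$,
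$$\nu\bar P_N\cdots\bar P_{n-1}(K\setminus D_\epsilon)\to0\qquad(n\to\infty). \tag{9}$$
By linearity and approximation in total variation, we may assume that $\nu$ has a bounded probability density $f_N$ supported where $u$ is bounded. Let $f_n$ be the density at time $n$.

For a probability density $f$ on $K$, write $U(f)=\int uf\,d\mu$ and $\operatorname{Ent}(f)=\int f\log f\,d\mu$. Both are nonnegative. In terms of relative entropy,
$$U(f)+\tau_n\operatorname{Ent}(f)=\tau_n\,\mathrm{KL}(f\mu\,\|\,\pi_n)-\tau_n\log Z(\beta_n).$$
This functional is convex, and it does not increase under a kernel that preserves $\pi_n$. Set
$$\Phi_n=U(f_n)+\tau_n\operatorname{Ent}(f_n),\qquad\Phi_n'=U(f_{n+1})+\tau_n\operatorname{Ent}(f_{n+1}).$$
Then $\infty>\Phi_n\ge\Phi_n'\ge\Phi_{n+1}\ge0$. Suppose that $\Phi_n\downarrow4s>0$.

Let $\hat f$ be the image of $f_n$ under $M_n[\mu]$. From a state with $u(x)>s$, a candidate in $D_s$ lowers $u$ by at least $u(x)-s$. Upward moves contribute at most $\tau_n/e$ in expectation, whatever the proposal. Hence
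$$U(\hat f)\le U(f_n)-m(s)\big(U(f_n)-s\big)+\tau_n .$$
Also $\hat f\le f_n+1$. By convexity of $t\log t$,
$$\hat f\log\hat f\le(f_n+1)\log(f_n+1)\le f_n\log f_n+(f_n+1)\log2,$$
so $\operatorname{Ent}(\hat f)\le\operatorname{Ent}(f_n)+2$. Convexity of the free energy now gives
$$\Phi_n-\Phi_n'\ge\alpha_n\big[m(s)\big(U(f_n)-s\big)-3\tau_n\big].$$

For large $n$ there are two cases.

- If $U(f_n)\ge2s$, then $\Phi_n-\Phi_n'\ge\alpha_ns\,m(s)/2$.
- If $U(f_n)<2s$, then $U(f_{n+1})\le2s+\tau_n\le3s$, and so $\tau_{n+1}\operatorname{Ent}(f_{n+1})\ge s$. Therefore $\Phi_n'-\Phi_{n+1}\ge s(\tau_n/\tau_{n+1}-1)$.

By H3 these decrements have an infinite sum, which is a contradiction. So $\Phi_n\to0$, hence $U(f_n)\to0$, and Markov's inequality gives (9).

*Step 2: the actual chain.* By (6),
$$\Pr[X_{n+1}\notin K]\le(1-\alpha_n\mu(K))\Pr[X_n\notin K]+q_n .$$
Since $\sum\alpha_n=\infty$ and $\sum q_n<\infty$, it follows that $\Pr[X_n\notin K]\to0$.

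Let $E_N=\{X_0=\dots=X_N\}$ and $E_\infty=\bigcap_NE_N$. If $x_0\notin D_\epsilon$, then $\Pr[E_\infty]\le\prod_n(1-\alpha_nm(\epsilon))=0$. So $E_\infty$ contributes nothing to the failure probability, wherever $x_0$ lies.

On $E_N^c$ the law of $X_N$ is absolutely continuous. Moreover $P_n(x,\cdot)|_K\le\bar P_n(x,\cdot)$ for $x\in K$. Applying (9) to the paths that remain in $K$ from time $N$ on, we obtain
$$\limsup_n\Pr[X_n\notin D_\epsilon]\le\Pr[E_N\setminus E_\infty]+\Pr[X_N\notin K]+\sum_{j\ge N}q_j .$$
The right side tends to zero as $N\to\infty$. ∎

### C. Proof of Lemma 3

A chain that has left $K$ can re-enter it at a high value of $r$ at no cost. We use the subsequent descent to store probability in an exponentially small set near the minimum, from which global candidates remove it only at a rate close to $\lambda_n$. We then release the stored probability into a suboptimal set.

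*Step 1: constants.* Since $\Lambda>0$, the gap $g$ is finite. Let $J=\{k=k_*+g\}$. By H5 and right continuity of $m$, we can choose $0<\epsilon_0<u_1<u_2<g$ such that
$$G=D_g\setminus D_{u_2}\qquad\text{and}\qquad G'=D_{u_1}\setminus D_{\epsilon_0}$$
have positive measure. Fix numbers $u_1<\sigma'<\sigma<u_2$, $\eta>0$, $\Lambda'\in(0,\Lambda)$ and $s\in(0,\epsilon_0]$. Put
$$w=\min\Big\{\frac1{\mu(J)},\frac{1-\mu(G)}{m(s)}\Big\},\qquad\kappa=\frac{w\,\mu(J)\,\mu(G)}{\mu(G)+w\,m(s)}\in(0,1].$$
If $m(0)=0$, then $\kappa\to1$ as $s\downarrow0$. Since $\eta$ and $\Lambda'$ are arbitrary, it suffices to construct symmetric kernels with
$$\limsup_n\Pr[X_n\in G']\ge\frac{\kappa\Lambda'}{\kappa\Lambda'+e^\eta}. \tag{10}$$

*Step 2: a time interval with nearly constant parameters.* Infinitely many $n$ satisfy $q_n\ge\Lambda'\lambda_n$. All limits below are taken along these $n$. By (2) and H4, $\beta_n=O(\log n)$.

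Let $\ell=\lfloor n/\log^3n\rfloor$. Consider $\lceil\log^2n\rceil$ consecutive blocks of $2\ell$ indices, the last ending at $n$. Together they contain $o(n)$ indices. On one of these blocks, say $I$, the monotone sequence $\beta_j$ varies by $O(1/\log n)$.

Let $\alpha,\beta,q,\lambda$ be the values at the last index of $I$, and write $Z=Z(\beta)$. Then $\beta\to\infty$. By (2) and H4, we have $\alpha_j\sim\alpha\sim\alpha_n$, $q_j\sim q$ and $\lambda_j\sim\lambda$, uniformly on $I$. Also by (2), $e^{-gt}/Z(t)$ decreases for large $t$, and $Z=e^{-o(\beta)}=n^{-o(1)}$. Consequently
$$q/\lambda\ge\Lambda'-o(1),\qquad1/\ell=o(\lambda),\qquad q=o(Z),\qquad\alpha=O(q/Z)=o(e^{-u_2\beta}). \tag{11}$$

*Step 3: storage.* By H5, $m(\eta/\beta)=e^{-o(\beta)}$. For large $n$ we can therefore choose
$$S\subset D_{\eta/\beta}\subset D_s\qquad\text{with}\qquad\mu(S)=e^{-\sigma\beta}.$$
Let $B=D_s\setminus S$ and $C=\mathcal D\setminus(D_s\cup J\cup G)$. The sets $B,J,G,S,C$ partition $\mathcal D$.

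Define a symmetric density that equals $w$ on $B\times J$ and $1$ on $J\times G$ and $G\times S$. It takes the same values on the transposed sets and vanishes elsewhere. Its row integrals are at most one by the choice of $w$. Place the remaining mass at the current state, and use the resulting local kernel at the first $\ell$ indices of $I$.

Let $p_A$ be the average of $\Pr[X_j\in A]$ over these indices. By telescoping, the average probability flows into and out of any set differ by at most $1/\ell=o(\lambda)$. We apply this to four sets. All estimates are uniform in the law of the chain at the start of $I$.

(i) *The set $S$.* The inflow is at least $(1-o(1))e^{-\sigma\beta}p_G$. The outflow is $O(\alpha+e^{-u_2\beta})$. By (11) and (2),
$$p_G=O(e^{-(u_2-\sigma)\beta})=o(Z).$$

(ii) *The set $J$.* The inflow is at least $(1-o(1))w\mu(J)q\,p_B$. The outflow is at most $(\mu(G)+w\,m(s)+o(1))p_J$. Therefore
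$$\mu(G)p_J\ge\kappa q\,p_B-o(q+\lambda). \tag{12}$$

(iii) *The set $G\cup S$.* The inflow is at least $(1-o(1))\mu(G)p_J$. The outflow from states in $G$ is $O((\alpha+q)p_G)$, which is $o(\lambda+q)$ by (i).

From $x\in S$, only a global candidate can leave $G\cup S$. Since $\beta_ju(x)\le\eta$, a global candidate is drawn and accepted with probability at most
$$\alpha_j\big(e^\eta Z(\beta_j)+q_j\big)=(1+o(1))e^\eta\lambda .$$
Therefore
$$\mu(G)p_J\le e^\eta\lambda\,p_S+o(q+\lambda). \tag{13}$$
In particular, $p_J\to0$.

(iv) *The set $C$.* Every candidate in $D_s$ is accepted from $C$, so the outflow is at least $(1-o(1))\alpha\,m(s)p_C$. Only global candidates enter $C$, so the inflow is at most
$$(1+o(1))\,\alpha\Big(p_G+p_J+q+\max_{j\in I}\int_{K\setminus D_s}e^{-\beta_j(u-s)}d\mu\Big)=o(\alpha).$$
Since $1/\ell=o(\alpha)$, it follows that $p_C\to0$.

We have shown that $p_B=1-p_S-o(1)$. Combining (12), (13) and (11) gives
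$$p_S\ge\frac{\kappa q}{\kappa q+e^\eta\lambda}-o(1)\ge\frac{\kappa\Lambda'}{\kappa\Lambda'+e^\eta}-o(1). \tag{14}$$

*Step 4: release.* Among the first $\ell$ indices of $I$, choose a deterministic $t$ with $\Pr[X_t\in S]\ge p_S$. Let $T=\lceil e^{\sigma'\beta}\rceil$. By (11), $T\alpha\to0$ and $T=o(\ell)$, so $t+T\in I$.

At steps $t,\dots,t+T-1$, replace the local kernel by the symmetric kernel with density $1$ on $(S\times G')\cup(G'\times S)$ and its remaining mass at the current state. This does not change the law of $X_t$.

The probability that these steps include a global candidate, or a local move from $G'$ to $S$, is $O(T\alpha+Te^{-\sigma\beta})=o(1)$. Each step from $S$ moves to $G'$ with probability at least $(1-o(1))\mu(G')e^{-u_1\beta}$, and $Te^{-u_1\beta}\to\infty$. Hence
$$\Pr[X_{t+T}\in G']\ge p_S-o(1).$$

Carry out this construction successively on infinitely many disjoint blocks $I$, and take $L_j(x,\cdot)=\mu$ at all remaining times. Then (14) gives (10). ∎

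## VI. PRACTICAL CONSIDERATIONS

*Number of simulations.* Let $\alpha_n=\alpha$ be constant, as in [1], and let $\delta\in(0,1)$. By (3), the conditions
$$n\ge\frac{\log(2/\delta)}{\alpha p},\qquad\tau_j\le\frac{e\zeta\alpha p\delta}{2}\quad(j<n)$$
ensure that $V(X_n)\le v+(0,\zeta)$ with probability at least $1-\delta$. This holds for every measurable $V$ and every value $v$ that is attained or improved on a fraction $p$ of the search space. Neither condition depends on the automaton.

*The critical schedule.* Suppose H1 holds, $g<\infty$, and $m(s)\sim cs^\gamma$ as $s\downarrow0$, with $c,\gamma>0$. Then H5 holds and $Z(\beta)\sim c'\beta^{-\gamma}$ for some $c'>0$. Let $\alpha_n=n^{-a}$ with $0<a<1$.

By Theorem 3, the schedule $\tau_n=A/\log n$ succeeds for all symmetric kernels exactly when $aA<g$. The transition occurs on a finer scale. If, for large $n$,
$$g/\tau_n=a\log n+\gamma\log\log n+b,$$
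then for all small $\epsilon>0$,
$$F(\epsilon)=\frac1{1+c'(g/a)^\gamma e^{b}} .$$

*Failure of an ordinary sampler.* The kernels of Lemma 3 vary with time and are designed for the objective, schedule and initial state. Slow cooling can also defeat a fixed ball walk. On $\mathcal D=[0,3]$, let
$$V=(0,0)\text{ on }[0,1],\qquad V=(1,3)\text{ on }(1,2],\qquad V=(1,1)\text{ on }(2,3].$$
Let local candidates be uniform on $[x-1,x+1]$, and discard those outside $\mathcal D$. Take $\alpha_n=n^{-a}$ with $0<a<1$, and $\tau_n=A/\log n$. Then $Z=1/3$ and $q_n=n^{-1/A}$. If $aA<1$, Theorem 3(a) gives convergence.

If $aA>1$, the chain leaves $(2,3]$ with probability at most $\alpha_n+q_n^2=o(q_n)$ per step. From $[0,1]$, it successively visits $[\frac12,1]$, $[\frac54,\frac32]$ and $(2,\frac94]$ with probability at least $c_0q_n$, for some $c_0>0$ and all large $n$. From $(1,2]$ the same bound holds, with the first interval replaced by the second. So $z_n=\Pr[X_n\le2]$ satisfies
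$$z_{n+3}\le(1-c_0q_n)z_n+o(q_n).$$
Applying (1) on each residue class modulo 3 gives $z_n\to0$. Thus $V(X_n)$ tends in probability to the wrong value $(1,1)$.

In contrast, traditional SA applied to any order-preserving real encoding of these three values converges for every $A>0$, by Theorem 3(a). That nonreversible annealing can favor states other than the minimizers is familiar from the finite-state theory [14].

## VII. CONCLUSIONS

Vector SA does not need a fixed share of global samples. Under the stated regularity conditions, the worst-case requirement is $\tau_n=o(\alpha_n)$ for arbitrary local kernels and $e^{-g/\tau_n}=o(\alpha_nZ(1/\tau_n))$ for symmetric ones. Both cases come with finite-time bounds. As in [1], the results concern convergence in probability of the current state.

We have not determined the exact threshold for kernels $L_n$ that are constant in time, or for the borderline rates $\alpha_n=n^{-1+o(1)}$. The exact value of $F$ when the minimizers have positive measure and $0<\Lambda<\infty$ also remains open.

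## REFERENCES

[1] H. Abbas and G. Fainekos, "Convergence proofs for simulated annealing falsification of safety properties," in *Proc. 50th Allerton Conf. on Communication, Control, and Computing*, 2012.

[2] H. Abbas, G. Fainekos, S. Sankaranarayanan, F. Ivančić, and A. Gupta, "Probabilistic temporal logic falsification of cyber-physical systems," *ACM Trans. Embedded Computing Systems*, vol. 12, no. 2s, 2013.

[3] C. J. P. Bélisle, "Convergence theorems for a class of simulated annealing algorithms on $\mathbb R^d$," *J. Appl. Probab.*, vol. 29, pp. 885–895, 1992.

[4] A. Lecchini-Visintini, J. Lygeros, and J. M. Maciejowski, "Stochastic optimization on continuous domains with finite-time guarantees by Markov chain Monte Carlo methods," *IEEE Trans. Automatic Control*, vol. 55, pp. 2858–2863, 2010.

[5] H. Haario and E. Saksman, "Simulated annealing process in general state space," *Adv. Appl. Probab.*, vol. 23, pp. 866–893, 1991.

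[6] A. Ghate and R. L. Smith, "Adaptive search with stochastic acceptance probabilities for global optimization," *Oper. Res. Lett.*, vol. 36, pp. 285–290, 2008.

[7] R. L. Yang, "Convergence of the simulated annealing algorithm for continuous global optimization," *J. Optim. Theory Appl.*, vol. 104, pp. 691–716, 2000.

[8] M. Gerber and L. Bornn, "Convergence results for a class of time-varying simulated annealing algorithms," *Stochastic Process. Appl.*, vol. 128, 2018; arXiv:1511.07304.

[9] B. Hajek, "Cooling schedules for optimal annealing," *Math. Oper. Res.*, vol. 13, pp. 311–329, 1988.

[10] L. Lovász and M. Simonovits, "Random walks in a convex body and an improved volume algorithm," *Random Structures & Algorithms*, vol. 4, pp. 359–412, 1993.

[11] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Z. Wahrsch. Verw. Gebiete*, vol. 43, pp. 309–318, 1978.

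[12] K. L. Mengersen and R. L. Tweedie, "Rates of convergence of the Hastings and Metropolis algorithms," *Ann. Statist.*, vol. 24, pp. 101–121, 1996.

[13] L. Miclo, "Recuit simulé sur $\mathbb R^n$. Étude de l'évolution de l'énergie libre," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 28, pp. 235–266, 1992.

[14] O. Catoni, "Simulated annealing algorithms and Markov chains with rare transitions," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Math., vol. 1709. Springer, 1999, pp. 69–119.
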